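# Efficient Classification from Similarities, Dissimilarities, and Other Weakly Labeled Tuples: A Complete Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier can be trained from any two of similar pairs (S), dissimilar pairs (D), and unlabeled data (U). These combinations have been compared through estimation error bounds, which do not say whether one kind of data can replace another when training must run in polynomial time. In this paper, we answer that question for all supervision given by fixed-size tuples in which no position has a certain label. We describe two elementary conversions between kinds of data. Assuming indistinguishability obfuscation and one-way functions, we prove that they are the only constraints: every pattern of efficient learnability and hardness that respects them is realized by a single concept class. It follows that SU and DU are incomparable, SD is strictly stronger than both, and SDU is equivalent to SD. Moreover, the set of class priors at which a class is efficiently learnable from SDU data can be any set of rationals in $(0,1)$.

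## 1 Introduction

Class labels are often expensive or sensitive, while it may be easy to learn whether two examples share a class. Bao et al. (2018) showed that the classification risk can be estimated without bias from similar pairs and unlabeled data. Shimada et al. (2019) added dissimilar pairs, obtained DU, SD, and SDU classification, and asked which combination should be preferred. Their error bounds favor SD and DU over SU, and all of them diverge as the class prior approaches $1/2$. Bao et al. (2022) showed that pairs determine the decision boundary even at that prior. Risk estimators are also known for two unlabeled sets (Lu et al., 2019), pairwise comparisons (Feng et al., 2021), and coupled pairwise labels (Tate et al., 2026). Chiang and Sugiyama (2023) organize many such settings into reduction graphs.

These results are statistical. Up to polynomial factors in the sample size, all informative kinds of data are equally good (Sec. 3.1). They need not be equally good for an efficient algorithm. If a class can be learned efficiently from dissimilar pairs, can we collect similar pairs instead? Does unlabeled data ever make a hard pairwise problem easy? Is an imbalanced prior always easier than a balanced one?

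In this paper, we settle these questions through one characterization, a computational counterpart of Blackwell's (1953) comparison of experiments. The closest earlier results concern wiretap coding. Ishai et al. (2022) use ideal obfuscation of a statistical test to show that degradation is the only obstacle to computational secrecy between two memoryless channels. Ishai et al. (2023) obtain this for binary-input channels from indistinguishability obfuscation, by replacing the test with a list decoder and a check of one hidden value. We borrow both ideas.

Learning raises a different difficulty. The adversary sees far more data than the obfuscated program can store. It may submit any small part of its sample, regrouped so as to exploit the dependence within tuples. We therefore construct a code that can be decoded from any statistical irregularity on any sufficiently large collection of disjoint tuples. We are not aware of a published characterization for tuples with dependent labels, or of a published computational comparison of SU and DU.

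We make the following contributions.

- We give a general method for converting a learner from one kind of weakly labeled tuples to another (Sec. 3).
- We prove that the method is complete, simultaneously for arbitrary families of supervision (Sec. 4.1).
- We determine all relations among SU, DU, SD, and SDU at a fixed prior, and compare SDU across priors and with noisy labels (Sec. 4.2). For one of the separations, we also give a natural class that needs no obfuscation (Sec. 4.3).

## 2 Preliminary

This section fixes the learning model and the data model, and recalls the existing estimators.

### 2.1 Problem Setting

A *concept class* is a sequence $\mathcal C=(\mathcal C_n)$ of sets of functions $c:\{0,1\}^n\to\{\pm1\}$ that have circuits of size $\mathrm{poly}(n)$. The class-conditional distributions $p_+$ and $p_-$ are arbitrary distributions on $c^{-1}(+1)$ and $c^{-1}(-1)$. For a set $E$ and a classifier $h$, define

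$$g(E):=p_+(E)-p_-(E),\qquad g(h):=g(\{h=+1\}).$$

Then $1-g(h)$ is the sum of the two class-wise error rates. For fixed priors $\pi_+,\pi_-\in(0,1)$, it is within a constant factor of the classification risk. Balanced pairs cannot tell which class is called positive, so we measure success by $|g(h)|$.

### 2.2 Generation Process of Training Data

**Definition 1.** A *scheme* is a distribution $Q$ on $\{\pm1\}^k$ with rational probabilities. A *block* from $Q$ is generated by drawing $y\sim Q$ and then $x_t\sim p_{y_t}$ independently for $t=1,\dots,k$. The learner sees only $(x_1,\dots,x_k)$. The scheme is *informative* if $y_1,\dots,y_k$ are not i.i.d. It is *weak* if every $y_t$ takes both values with positive probability.

A scheme that is not informative supplies only unlabeled data.

Let $\pi_{\rm S}=\pi_+^2+\pi_-^2$, $\pi_{\rm D}=2\pi_+\pi_-$, and $\alpha=\pi_+^2/\pi_{\rm S}$. The three sources of Shimada et al. (2019) have the following labels.

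- S: $(+,+)$ with probability $\alpha$, and $(-,-)$ otherwise.
- D: $(+,-)$ or $(-,+)$ with equal probability.
- U: $+$ with probability $\pi_+$, and $-$ otherwise.

The schemes SU, DU, SD, and SDU concatenate independent draws from these sources. They are weak and informative at every rational prior. Full supervision is the scheme PN that always has labels $(+,-)$.

**Definition 2.** A class $\mathcal C$ is *efficiently learnable from $Q$* if there is an algorithm with the following property. For every $c\in\mathcal C_n$, all $p_\pm$, and every $\varepsilon>0$, it draws blocks from $Q$, runs in time $\mathrm{poly}(n,1/\varepsilon)$, and with probability at least $2/3$ outputs a circuit $h$ with $|g(h)|\ge1-\varepsilon$.

The scheme is fixed, and the algorithm and its polynomial may depend on it.

### 2.3 SU, DU, and SD Classification

For $\pi_+\ne\pi_-$, Bao et al. (2018, Theorem 1) and Shimada et al. (2019, Theorem 1) rewrite the risk in terms of any two of the three sources. Their formulas involve only the one-point marginals of the sources, whose positive fractions are $\alpha$, $1/2$, and $\pi_+$. Inverting these mixtures produces the factor $1/|\pi_+-\pi_-|$ in their bounds. We will see that efficient learnability depends on the joint law within a block, and not just on these marginals.

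## 3 Proposed Method

We first show how to validate a classifier under any informative scheme, and then how to convert one scheme into another. Proofs of the proposition and the theorems are in Appendix A.

### 3.1 Validation from an Arbitrary Scheme

**Proposition 1.** *For each informative scheme there is an integer $d\ge1$ such that, for any sets $E_1,\dots,E_d$, the product $\prod_t g(E_t)$ has an unbiased estimator that uses $d+1$ blocks and is bounded by a constant.*

Taking all the sets equal, we can estimate $|g(h)|$ to any inverse-polynomial accuracy. In particular, we can select a nearly best classifier from a polynomial-size list.

By Hoeffding's inequality and a union bound, polynomially many blocks suffice to do this for all circuits of a given polynomial size at once. Thus every concept class is learnable from every informative scheme with polynomially many samples. If $\mathsf P=\mathsf{NP}$, the selection is also efficient, so any separation needs a complexity assumption.

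### 3.2 Regrouping and Anchoring

*Regrouping* forms a new block from old ones. Draw $s$ independent blocks from $Q$ and read off a fixed sequence of $s$ distinct positions. We call this a *selection*. Let $\mathcal K_s(Q)$ be the convex hull of the label laws of all selections. It is a rational polytope, and blocks with any label law in it can be generated from $Q$.

*Anchoring* guesses one positive and one negative example and inserts copies of them into the data. To describe its effect, let $Q'$ be a scheme on $r$ positions and let $\lambda=(\lambda_+,\lambda_-)\in(0,1]^2$. Draw $y\sim Q'$, and independently replace each $y_t$ by a star with probability $\lambda_{y_t}$. The result is a *pattern* $e\in\{+,-,*\}^r$. Let $Q'_{\lambda,e}$ be the conditional law of the labels under the stars, given $e$. The anchors can fill the other positions, so only this law has to be generated.

**Definition 3.** We say that $Q$ *dominates* $Q'$, written $Q\succeq Q'$, if there is $\lambda\in(0,1]^2$ such that $Q'_{\lambda,e}\in\mathcal K_s(Q)$ for every pattern $e$ that has positive probability and $s\ge1$ stars.

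This is a finite system of polynomial conditions, so domination is decidable. For $\lambda=(1,1)$, it is the linear condition $Q'\in\mathcal K_r(Q)$.

**Theorem 1.** *Let $Q$ and $Q'$ be informative, with $Q\succeq Q'$. Every class that is efficiently learnable from $Q'$ is efficiently learnable from $Q$.*

## 4 Theoretical Analysis

We now show that Theorem 1 is the only constraint, and then specialize to pairwise data.

### 4.1 Completeness of the Proposed Method

**Assumption 1.** One-way functions and indistinguishability obfuscation ($i\mathcal O$) for circuits exist, both secure against polynomial-size circuits.

Jain et al. (2021) construct such obfuscation from well-studied assumptions. Our main result is the following.

**Theorem 2.** *Suppose Assumption 1 holds. Let $\mathcal E$ be any set of informative schemes, and let $\mathcal H$ be any set of weak informative schemes. The following are equivalent.*

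1. *Some concept class is efficiently learnable from every scheme in $\mathcal E$ and from no scheme in $\mathcal H$.*
2. *No scheme in $\mathcal H$ dominates a scheme in $\mathcal E$.*

*In particular, a weak informative scheme $Q$ can replace an informative scheme $Q'$ for all concept classes if and only if $Q\succeq Q'$.*

The hard concepts are built as follows. Fix a scheme $Q$ whose first label is positive with probability $\beta\in(0,1)$, an integer $r\ge1$, and a rational $\gamma\in(0,1)$. Let $\kappa$ be the security parameter, and let $m$ and $\mu$ be functions of $\kappa$.

For a labeling $y:\{0,1\}^\mu\to\{\pm1\}$, the circuit $\mathrm{Gate}[y]$ takes a list of $m$ tuples of indices, all of one length $s\le r$, and a query index $i$. It returns $y(i)$ if both of the following hold:

- the $ms$ listed indices are distinct;
- the empirical law of the $m$ label vectors is at total variation distance more than $\gamma$ from $\mathcal K_s(Q)$.

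Otherwise it returns $\bot$.

Let $F$ be a puncturable pseudorandom function (PRF) with a random key $K$. Set $y_K(i)=+1$ if $F_K(i)$, read as a $\kappa$-bit fraction, is below $\beta$, and $y_K(i)=-1$ otherwise. Let $P$ be an obfuscation of $\mathrm{Gate}[y_K]$, suitably padded and with $(\mu,m,r)$ in a header. The *gate concept* labels the string $(P,i)$ by $y_K(i)$ and labels all other strings of that length by $-1$. We call $P$ the *tag*. Putting public parameters in every example follows Bun and Zhandry (2016). The *hard distributions* $p_\pm$ are uniform on $\{(P,i):y_K(i)=\pm1\}$.

**Theorem 3.** *Under Assumption 1, there are a polynomially bounded $m\ge10^4\,2^r/\gamma^2$, a polynomial padding size, a function $\mu\le\kappa$, and $\ell=\Omega(m)$ such that, for every polynomial $N$, the following are computationally indistinguishable:*

- *the tag $P$, the indices in $N$ blocks from $Q$ under the hard distributions, and $\ell$ uniform indices with their labels;*
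- *an obfuscation of the constant $\bot$, the same number of independent uniform indices, and $\ell$ independent labels, each positive with probability $\beta$.*

*Consequently, $\mathbf E[g(h)^2]$ is negligible for every polynomial-size learner that receives blocks from $Q$, even if it also receives $\ell-2$ labeled examples.*

The difficulty is that inputs opening the gate do exist within the learner's sample, while $i\mathcal O$ only relates circuits that agree on every input. We regenerate the labels from a hidden string $z$ in such a way that the observed indices do not depend on $z$, but every opening input reveals $z$. The gate can then be implemented with nothing more than an equality test for $z$, and that test can be removed.

### 4.2 Comparison of SU, DU, and SD

Throughout this subsection we suppose Assumption 1.

**Corollary 1.** *Fix a rational prior. A class is efficiently learnable from SDU if and only if it is efficiently learnable from SD. Among SU, DU, and SD, the set of schemes from which a class is efficiently learnable is one of*

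$$\emptyset,\quad\{\mathrm{SD}\},\quad\{\mathrm{SD},\mathrm{SU}\},\quad\{\mathrm{SD},\mathrm{DU}\},\quad\{\mathrm{SD},\mathrm{SU},\mathrm{DU}\}.$$

*Each of the five occurs for a class that is efficiently learnable from full supervision.*

*Proof.* Since $\pi_+=\pi_{\rm S}\alpha+\pi_{\rm D}/2$, an unlabeled point is a mixture of a member of a similar pair and a member of a dissimilar pair. Hence SD dominates SDU, SU, and DU. Clearly SDU dominates SD.

Let $Q$ be weak. No law in $\mathcal K_s(Q)$ has a position with a certain label, so $Q\not\succeq\mathrm{PN}$. Now let $Q'$ contain an S or D pair. If $\lambda\ne(1,1)$, some pattern of positive probability shows one member of the pair and stars the other, whose label is then certain. Thus $Q\succeq Q'$ is possible only with $\lambda=(1,1)$.

Two selected points from a pairwise scheme are partners in S, partners in D, or independent. Independent points agree with positive probability and disagree with positive probability. Therefore regrouping produces always-opposite labels only from D, and always-equal labels only from S. So SU dominates neither DU nor SD, and DU dominates neither SU nor SD. Apply Theorems 1 and 2. ∎

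The preference for SD in Shimada et al. (2019) thus holds for every class in the computational sense. The preference for DU over SU can be reversed by a superpolynomial margin.

**Corollary 2.** *For every set $A$ of rationals in $(0,1)$, some class is efficiently learnable from full supervision, and is efficiently learnable from SDU at a rational prior $\pi_+$ exactly when $\pi_+\in A$.*

*Proof.* By the preceding proof, the only always-equal pair obtainable by regrouping SDU is its own S pair. Since $\alpha$ is strictly increasing in $\pi_+$, SDU at one prior never dominates SDU at another. Apply Theorem 2. ∎

For example, one class is hard precisely at the balanced prior, where the risk estimators are undefined. Another class is easy at the balanced prior and hard at every other one.

For rational $\eta\in(0,1/2)$, let $\mathrm N_\eta$ have two independent labels that are positive with probabilities $1-\eta$ and $\eta$. This scheme describes balanced pointwise data whose labels are flipped with probability $\eta$.

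**Corollary 3.** *Let $\pi_+\ge\pi_-$. SD can replace $\mathrm N_\eta$ for all classes if and only if $\eta\ge\pi_-$. For SU and for DU, the condition is $\eta\ge\sqrt{\pi_-}/(\sqrt{\pi_+}+\sqrt{\pi_-})$. No $\mathrm N_\eta$ can replace SU, DU, or SD.*

*Proof.* Put $\theta=\lambda_+/\lambda_-$. The starred labels of $\mathrm N_\eta$ are independent, with odds $\theta(1-\eta)/\eta$ and $\theta\eta/(1-\eta)$. A product law lies in $\mathcal K_s(Q)$ exactly when its marginals lie between the smallest and largest marginals of $Q$. So $Q\succeq\mathrm N_\eta$ exactly when the odds ratio of these two extremes is at least $((1-\eta)/\eta)^2$. The ratio is $(\pi_+/\pi_-)^2$ for SD, and $\pi_+/\pi_-$ for SU and DU. The last claim follows as in Corollary 1, because all points selected from $\mathrm N_\eta$ are independent. ∎

### 4.3 A Natural Class Separating DU from SU

Let $\mathbb F$ be a field of size $2^{\Theta(\kappa)}$. The large-field learning parity with noise (LPN) assumption (see Ishai et al., 2009) concerns samples $(a,\langle a,w\rangle+e)$. Here $w\in\mathbb F^\kappa$ is a uniform secret, $a$ is uniform, and $e$ is zero with probability $1-\eta$ and uniform otherwise. The assumption states that for every constant $\eta>0$, polynomially many samples are pseudorandom.

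**Theorem 4.** *Consider the concepts whose positive set is a linear hyperplane in $\mathbb F^{\kappa+1}$. This class is efficiently learnable from D alone. Under large-field LPN, it is not efficiently learnable from SU at any prior.*

## 5 Conclusion

We characterized all patterns of efficient learnability across weak schemes. Regrouping and anchoring account for every general implication, and this determines the relations among SU, DU, SD, and SDU.

The results concern worst-case classes with deterministic binary labels and fixed schemes. The classes in Theorem 2 are artificial, so they do not predict which data work best for a particular model. Two questions remain open. One is to allow schemes with a certain label, such as positive-unlabeled data, in the family $\mathcal H$. The other is whether standard assumptions yield a class that is hard at the balanced prior but learnable elsewhere in time polynomial in $1/|\pi_+-\pi_-|$.

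## Appendix A. Proofs of Theorems

We prove Theorem 3 before Theorem 2, which depends on it.

### A.1 Preliminaries

We use the following standard facts.

- **Obfuscation.** The circuit $i\mathcal O(C)$ computes the same function as $C$. Obfuscations of two equivalent circuits of the same polynomial size are indistinguishable.
- **Puncturing** (see Sahai and Waters, 2014). One-way functions give pseudorandom generators and puncturable PRFs. A key punctured at a fixed set of constantly many inputs evaluates the PRF elsewhere, and the values on that set are pseudorandom given this key.
- **Permutations** (Luby and Rackoff, 1988). With $t$ queries, a three-round Feistel permutation of $\{0,1\}^\mu$ with random round functions can be distinguished from a random function with advantage at most $t^2/2^{\mu/2}$.
- **Isolation** (Valiant and Vazirani, 1986). One can efficiently add random constraints to a circuit on $\kappa$ bits so that a satisfiable circuit becomes uniquely satisfiable with probability $\Omega(1/\kappa)$.
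- **Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $f$ of degree at most $d$ in uniform signs satisfies $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$.
- **List decoding** (Guruswami and Sudan, 1999). Given $t$ distinct points of $\mathbb F^2$, one can list all polynomials of degree less than $\kappa$ whose graphs contain more than $\sqrt{\kappa t}$ of them, in deterministic time $\mathrm{poly}(t,\kappa,|\mathbb F|)$.

The next lemma is a known type of consequence of obfuscation (compare Komargodski et al., 2014). Let $\delta_z$ be the circuit that tests equality with $z$.

**Lemma 1.** *With suitable polynomial padding, $i\mathcal O(\delta_z)$ for uniform $z\in\{0,1\}^\kappa$ is indistinguishable from $i\mathcal O(0)$.*

*Proof.* Suppose a distinguisher has inverse-polynomial advantage for infinitely many $\kappa$. If a circuit $C$ has at most one satisfying assignment and $v$ is uniform, then $C(\cdot\oplus v)$ is equivalent either to $0$ or to $\delta_z$ with uniform $z$. Running the distinguisher on polynomially many fresh obfuscations therefore decides the satisfiability of any such $C$ that fits in the padding.

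Given a string $w$, apply isolation $O(\kappa^2)$ times to the circuit testing $\mathrm{PRG}(x)=w$, where PRG is a length-doubling generator. Choose the padding so that these circuits fit. We can then decide with overwhelming probability whether $w$ is in the image of PRG, a contradiction. ∎

We now construct the code. Order $\{\pm1\}^B$ by coordinate sum, breaking ties lexicographically. Let $\mathrm{rk}(v)\in[0,1)$ be the fraction of vectors that precede $v$, which is computable in polynomial time. Let $e_d(v)$ be the elementary symmetric polynomial of degree $d$. The *discrepancy* of a law on $[0,1)^u$ is the supremum, over axis-parallel boxes, of the absolute difference between probability and volume.

**Lemma 2.** *For every $r$ and $\varepsilon_0>0$ there is an integer $D$ with the following property. Let $u\le r$ and $B\ge D$, and let $v_1,\dots,v_u\in\{\pm1\}^B$ have any joint law. If $(\mathrm{rk}(v_b))_{b\le u}$ has discrepancy at least $\varepsilon_0$, then some nonzero $(d_1,\dots,d_u)\in\{0,\dots,D\}^u$ satisfies*

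$$\Big|\mathbf E\prod_b e_{d_b}(v_b)\Big|>\frac1D\prod_b\binom B{d_b}^{1/2}.$$

*Proof.* Otherwise there are counterexamples with $D\to\infty$, and we may take $u$ fixed. Put $x=B^{-1/2}\sum_a v(a)$ and $h_d=d!\,B^{-d/2}e_d(v)$. The identity $e_1e_d=(d+1)e_{d+1}+(B-d+1)e_{d-1}$ gives

$$xh_d=h_{d+1}+d\Big(1-\frac{d-1}B\Big)h_{d-1}.$$

Thus $h_d$ is a monic polynomial in $x$ whose coefficients converge to those of the $d$-th Hermite polynomial.

Along the counterexamples, $\mathbf E\prod_bh_{d_b}(v_b)\to0$ for each fixed nonzero multi-index. Hence all mixed moments of the $u$ normalized sums converge to those of independent standard Gaussians. By the method of moments, the laws converge weakly.

By the central limit theorem, $\mathrm{rk}(v)-\Phi(x)\to0$ uniformly in $v$, where $\Phi$ is the Gaussian distribution function. So the ranks converge weakly to the uniform law on the cube. Its distribution function is continuous, so the convergence is uniform over boxes, a contradiction. ∎

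**Lemma 3.** *For every $r$ and $\varepsilon_0>0$ there are polynomially bounded $B(\kappa),R(\kappa)\ge\kappa$, an efficient map $U:\{\pm1\}^{B\times B}\times\{0,1\}^\kappa\to[0,1)$, and a deterministic polynomial-time algorithm $\mathrm{Dec}$ with the following properties for $\kappa\ge5$.*

1. *For fixed $z$ and uniform $G$, the value $U(G,z)$ is uniform on the multiples of $2^{-B}$ in $[0,1)$.*
2. *Let $(G_j)$ be at most $2^\kappa$ uniform matrices that are $rR$-wise independent. With probability at least $1-r2^{-\kappa}$, the following holds for all $z$, all $u\le r$, and all families $J$ of at least $R^2$ index tuples of length $u$ in which no index is repeated. If the empirical law of $(U(G_{j_1},z),\dots,U(G_{j_u},z))$ over $J$ has discrepancy at least $\varepsilon_0$, then $\mathrm{Dec}$, given only the corresponding tuples of matrices, outputs a list containing $z$.*

*Proof.* Take $D$ from Lemma 2. Set $p=(r+1)\kappa$ and $\Lambda=6p^{rD/2}$. Let $B$ be the least power of two with

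$$B>64\kappa rD^7\Lambda^6,\tag{1}$$

and put $R=(rB^2+1)^{rD}$. Index rows and columns by the field $\mathbb F$ of size $B$. Regard $z$ as the coefficient vector of a polynomial $z(\cdot)$ of degree less than $\kappa$, and define

$$U(G,z)=\mathrm{rk}\big((G[a,z(a)])_{a\in\mathbb F}\big).$$

Property 1 is immediate.

*A norm bound for all families.* Fix $u$. An entry of a $u$-tuple of matrices has an address $(b,a,v)$, which gives its matrix, row, and column. Consider the monomials $I$ formed by between $1$ and $rD$ entries with distinct $(b,a)$. There are at most $R$ of them, and they are orthonormal under the uniform law. Let $\chi$ be the vector of their values, and let $T=(T_I)$ be the average of $\chi$ over $J$.

For a unit vector $w$, hypercontractivity and Markov's inequality give

$$\Pr\big[|\langle w,\chi\rangle|>2p^{rD/2}\big]\le2^{-p}.$$

Take a $1/2$-net of the unit sphere with at most $5^R$ elements. The probability that this event occurs, for some $w$ in the net, on each of some $R$ disjoint tuples is at most

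$$5^R\,2^{\kappa rR}\,2^{-pR}=(5\cdot2^{-\kappa})^R\le2^{-\kappa}.$$

Exclude this event for each $u\le r$. We always have $|\langle w,\chi\rangle|\le\sqrt R$, and $|J|\ge R^2$. Hence $|\langle w,T\rangle|\le2p^{rD/2}+1$ on the net, and so $\|T\|_2\le\Lambda$ for every $J$.

*The decoder.* Let $W(a,v)$ be the sum of $T_I^2$ over monomials that contain an entry $(b,a,v)$ for some $b$. Call $(a,v)$ *heavy* if $W(a,v)\ge1/(4D^2B)$. Since $\sum_{a,v}W(a,v)\le rD\Lambda^2$, there are at most $4rD^3\Lambda^2B$ heavy points. Dec applies list decoding to them.

*Correctness.* Suppose the discrepancy for $z$ is at least $\varepsilon_0$, and take $(d_b)$ from Lemma 2. Let $\mathcal I$ consist of the monomials that have exactly $d_b$ entries in matrix $b$ for each $b$, all of the form $(b,a,z(a))$. Then $|\mathcal I|=\prod_b\binom B{d_b}$ and

$$\Big|\sum_{I\in\mathcal I}T_I\Big|>\frac{\sqrt{|\mathcal I|}}D.\tag{2}$$

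Let $A=\{a:(a,z(a))\text{ is heavy}\}$. The monomials in $\mathcal I$ that use a row outside $A$ have total squared weight at most $\sum_{a\notin A}W(a,z(a))\le1/(4D^2)$. By Cauchy–Schwarz, they contribute at most $\sqrt{|\mathcal I|}/(2D)$ to (2).

The remaining monomials number at most $|\mathcal I|\,|A|/B$, so they contribute at most $\Lambda\sqrt{|\mathcal I|\,|A|/B}$. It follows that $|A|\ge B/(4D^2\Lambda^2)$. By (1), $|A|^2>\kappa\cdot4rD^3\Lambda^2B$, so $z$ is listed. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

*Proposition 1.* Let $Y_t=\mathbf 1[y_t=+1]$ and $q=\mathbf EY_1$. Some nonempty set $A$ of positions has

$$\zeta:=\mathbf E\prod_{t\in A}(Y_t-q)\ne0,$$

since otherwise all mixed moments would be those of i.i.d. labels. Put $d=|A|$ and index the sets by $A$. Draw a block $x$, and let $\tilde x_t$ for $t\in A$ be the first points of $d$ further blocks. Conditioning on the labels of $x$ gives

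$$\mathbf E\prod_{t\in A}\big(\mathbf 1_{E_t}(x_t)-\mathbf 1_{E_t}(\tilde x_t)\big)=\zeta\prod_{t\in A}g(E_t).$$

Divide by $\zeta$. ∎

*Theorem 1.* Take $\lambda$ from Definition 3. The conditions on $\lambda$ and on the mixing weights have rational coefficients. They therefore have an algebraic solution, and the required coins can be tossed efficiently with exponentially small error.

A constant number of blocks from $Q$ contains both labels with probability at least $0.99$. Try every ordered pair $(x_+,x_-)$ of their points as anchors. For a correct pair, let $p'_\pm$ draw from $p_\pm$ with probability $\lambda_\pm$ and return $x_\pm$ otherwise. These are valid class-conditional distributions for the same concept.

To generate a block from $Q'$ under $p'_\pm$, draw a pattern $e$. Put anchors at its unstarred positions, and fill the stars by regrouping with label law $Q'_{\lambda,e}$.

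Run the given learner a constant number of times with accuracy $\varepsilon\min(\lambda_+,\lambda_-)/2$, stopping any run that exceeds its time bound. Since $p'_\pm\ge\lambda_\pm p_\pm$, a successful run with correct anchors has $|g(h)|\ge1-\varepsilon/2$ under $p_\pm$. Select among all outputs using Proposition 1. ∎

### A.3 Proof of Theorem 3

**Parameters.** Append independent positions with marginal $\beta$ until the block size $k$ is a power of two. This leaves every $\mathcal K_s(Q)$ unchanged and only gives the adversary more data.

Let $\Pi$ be the product law on $\{\pm1\}^k$ with marginals $\beta$. Choose a rational $\rho>0$ with $\rho\le\min_y\Pi(y)$ and $\rho/(1-\rho)\le\gamma/(4r)$. Let $\Gamma$ be the joint law of $y\sim\Pi$ and a *flag* $o\in\{0,1\}$ with

$$\Pr[o=1\mid y]=\rho Q(y)/\Pi(y).\tag{3}$$

Then $\Pr[o=1]=\rho$. The conditional laws of $y$ given the flag are $Q_1=Q$ and $Q_0=(\Pi-\rho Q)/(1-\rho)$, and

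$$\mathrm{TV}(Q_0,\Pi)\le\gamma/(4r).\tag{4}$$

Let $\psi_o:[0,1)\to\{\pm1\}^k$ take each value $y$ on an interval of length $Q_o(y)$.

Set $C_0=rk(2rk)^r$ and $\varepsilon_0=\gamma/(2C_02^{kr})$, and take $B,R,U,\mathrm{Dec}$ from Lemma 3. Put

$$m=\big\lceil\max\{2C_0R^2/\gamma,\ 10^4\,2^r/\gamma^2\}\big\rceil,\qquad\ell=\lfloor\gamma m/(4k)\rfloor.$$

Every circuit used below to form the tag has size bounded by one polynomial that does not depend on the adversary. We pad all of them to that size.

There is a single negligible $\nu(\kappa)\ge2^{-\kappa}$ that eventually bounds the advantage of every polynomial-size attack on our obfuscator and PRFs (Bellare, 2002). Indeed, the best advantage at size $\kappa^a$ is eventually below $\kappa^{-a}$, and we may let $a$ grow slowly with $\kappa$. Let $\mu$ be the largest even integer with $M:=2^\mu\le\nu^{-1/2}$. Then $M$ is superpolynomial and $M\nu$ is negligible.

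We change the first experiment of the theorem into the second in five steps.

**Step 1: rejection sampling.** Draw $\kappa N$ candidate $k$-tuples of independent uniform indices. Flag each according to (3), and use the first $N$ with flag $1$ as the blocks. Abort if there are too few.

Let $\hat\beta$ be the positive fraction of $y_K$, and put $\xi=|\hat\beta-\beta|$. Given $K$, an accepted tuple has a label law within $O(\xi)$ of $Q$. Given its labels, its indices are independent and uniform in their classes. The acceptance probability is $\rho(1+O(\xi))$. So the statistical change is $O(N\,\mathbf E\xi)+Ne^{-\Omega(\kappa)}$.

Write $Y(i)=\mathbf 1[y_K(i)=+1]$. For independent uniform $i,i'$, PRF security gives

$$\mathbf E\xi^2=\mathbf E[(Y(i)-\beta)(Y(i')-\beta)]\le1/M+O(\nu).$$

The change is therefore negligible, and so is the probability that a class is empty.

**Step 2: grouping the indices.** Let $\sigma:[M/k]\times[k]\to\{0,1\}^\mu$ be a Feistel permutation with PRF round functions. Call $\sigma(j,\cdot)$ *group* $j$, and call $t$ the *slot* of $\sigma(j,t)$. Use $\sigma(1,1),\dots,\sigma(\ell,1)$ as the labeled indices, and use groups $\ell+1,\dots,\ell+\kappa N$ as the candidates. The tag does not involve $\sigma$, so the change is indistinguishable.

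**Step 3: regenerating the labels.** Draw a uniform $z\in\{0,1\}^\kappa$, a second PRF key $L$, and a function $H$ with $B^2$ output bits from an $rR$-wise independent family. Split $F_L(j)$ into a $\kappa$-bit fraction $\omega_j$ and a $B^2$-bit string. Let $G_j$ be the XOR of that string with $H(j)$, read as a sign matrix. For every group $j>\ell$, redefine its flag and labels by

$$o_j=\mathbf 1[\omega_j<\rho],\qquad y^z(\sigma(j,\cdot))=\psi_{o_j}\big(U(G_j,z)\big).\tag{5}$$

On the first $\ell$ groups, let $y^z=y_K$. The tag now obfuscates $\mathrm{Gate}[y^z]$.

To justify this, switch the groups one at a time, as in Canetti et al. (2015). Each intermediate circuit stores the keys, $z$, $H$, and one counter. Consider the experiments just before and just after switching group $j$. In both, puncture $K$ at the $k$ indices of the group, puncture $L$ at $j$, and hard-wire the group's label vector into the circuit. This preserves the function computed. Then replace the punctured values by uniform strings.

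Under either rule, the pair consisting of the group's label vector and flag is now independent of everything else that the experiment uses. Its law is within $O(2^{-\kappa})$ of $\Gamma$: by (3) for the old rule, and by Lemma 3(1) for the new one. The two experiments are otherwise identical.

Each switch thus changes the distinguisher's acceptance probability by $O(\nu)$. The reductions have polynomial size uniformly in $j$, so the total change is $O(M\nu)$.

After this step, the blocks' indices and the labeled examples are generated without $z$. Only the tag depends on it.

**Step 4: every opening input reveals $z$.** For each fixed $L$, the matrices $G_j$ are $rR$-wise independent. Assume the event in Lemma 3(2), which fails with negligible probability.

Consider $m$ tuples of length $s$ with all indices distinct. Set aside those that meet the first $\ell$ groups. There are at most $k\ell\le\gamma m/4$ of them.

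For each remaining tuple, list its distinct groups in order of first appearance. Its *type* records, for each position, the place of its group in this list, its slot, and the flag of its group. There are at most $(2rk)^r$ types.

A tuple shares a group with at most $r(k-1)$ others. Color the tuples greedily with $rk$ colors so that tuples of one color share no group. Partition them by type and color into at most $C_0$ families $J$. This partition is computed without $z$.

Let $\hat V_J$ be the empirical label law of $J$. Let $V_J$ be the label law that a tuple of its type would have if its groups were labeled independently from the laws $Q_o$ given by their flags. Replacing each $Q_0$ by $\Pi$ turns $V_J$ into a member of $\mathcal K_s(Q)$, because each coordinate of $\Pi$ can be taken from a fresh block. By (4), $V_J$ is within $\gamma/4$ of $\mathcal K_s(Q)$.

If the input opens $\mathrm{Gate}[y^z]$, convexity of $\mathcal K_s(Q)$ gives

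$$\gamma<\frac\gamma4+\frac\gamma4+\sum_J\frac{|J|}m\,\mathrm{TV}(\hat V_J,V_J).$$

Hence some $J$ has $|J|\,\mathrm{TV}(\hat V_J,V_J)>\gamma m/(2C_0)$. In particular, $|J|\ge R^2$ and $\mathrm{TV}(\hat V_J,V_J)>\gamma/(2C_0)$.

By (5), the label vector of a tuple in $J$ with groups $j_1,\dots,j_u$ is a fixed function of $(U(G_{j_1},z),\dots,U(G_{j_u},z))$. This function is constant on each of at most $2^{kr}$ boxes that partition the cube, and it maps the uniform law to $V_J$. The empirical law of these points therefore has discrepancy at least $\varepsilon_0$. By Lemma 3, Dec lists $z$.

**Step 5: removing $z$.** For a circuit $O$, define $\mathrm{Lock}[O]$ as follows. It returns $\bot$ if the listed indices are not distinct. Otherwise it forms the families of Step 4 and runs Dec on each. If some listed $z'$ has $O(z')=1$, it returns the output of $\mathrm{Gate}[y^{z'}]$. If none does, it returns $\bot$.

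Let $O=i\mathcal O(\delta_z)$. Then $\mathrm{Lock}[O]$ and $\mathrm{Gate}[y^z]$ agree on every input: both return $\bot$ when the gate is closed, and Step 4 applies when it is open. We may therefore obfuscate $\mathrm{Lock}[O]$ instead.

The experiment now uses $z$ only through $O$. By Lemma 1, we may replace $O$ by $i\mathcal O(0)$. The resulting circuit always returns $\bot$, so we may obfuscate the constant $\bot$ in its place.

The tag is now independent of all keys. Replace $F_L$, $\sigma$, and $F_K$ by random functions. Apart from the negligible probability of an abort or a collision, this gives the second experiment.

**Consequence for learning.** Give the learner all but two of the labeled examples, and let $h$ be its output. On the two unused examples, compute

$$Z=\prod_{a=1}^2\mathbf 1[h(x_a)=+1]\,(Y_a-\beta),$$

where $Y_a$ indicates a positive label. In the second experiment, $\mathbf EZ=0$. In the first, conditioned on the concept and $h$, its mean is

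$$\Big(\hat\beta(1-\beta)\,p_+(h=+1)-(1-\hat\beta)\beta\,p_-(h=+1)\Big)^2=\beta^2(1-\beta)^2g(h)^2+O(\xi).$$

Thus $\mathbf E[g(h)^2]$ is negligible. ∎

### A.4 Proof of Theorem 2

Theorem 1 shows that statement 1 implies statement 2. For the converse, we first show that a failure of domination has a uniform margin.

**Lemma 4.** *Let $Q$ be weak, let $Q'$ be informative with $r'$ positions, and suppose $Q\not\succeq Q'$. There is $\gamma>0$ such that, for every $\lambda\in(0,1]^2$, some pattern $e$ with $s\ge1$ stars satisfies*

$$\Pr[e]\ge\gamma\min(\lambda_+,\lambda_-)^{r'},\qquad\mathrm{TV}\big(Q'_{\lambda,e},\mathcal K_s(Q)\big)\ge2\gamma.$$

*Proof.* Consider the patterns that have a star and are consistent with the support of $Q'$. If $e$ shows $a$ positive and $b$ negative labels, put $f_e(\lambda)=(1-\lambda_+)^a(1-\lambda_-)^b$. Then $\Pr[e]$ is at least a positive constant times $f_e(\lambda)\min(\lambda_+,\lambda_-)^{r'}$. The law $Q'_{\lambda,e}$ depends only on $\lambda_+/\lambda_-$, and does so continuously.

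If the lemma fails, there are $\lambda^{(j)}$ at which each such pattern has either $f_e<1/j$ or distance less than $1/j$. Pass to a subsequence on which $\lambda^{(j)}\to\lambda^*$ and the ratio tends to $\theta\in[0,\infty]$.

Suppose $\theta=\infty$, so that $\lambda^*_-=0$. Take a support vector of $Q'$ that has a positive label, and let $e$ show exactly its negative labels. Then $f_e\to1$, while $Q'_{\lambda^{(j)},e}$ tends to the point mass on the all-positive vector. This law is outside the closed set $\mathcal K_s(Q)$ because $Q$ is weak, a contradiction. The case $\theta=0$ is symmetric.

Suppose $0<\theta<\infty$. If $\lambda^*\in(0,1]^2$, every pattern of positive probability at $\lambda^*$ has $f_e(\lambda^{(j)})$ bounded away from zero. Its law at $\lambda^*$ thus lies in $\mathcal K_s(Q)$, so $\lambda^*$ witnesses $Q\succeq Q'$. Otherwise $\lambda^*=(0,0)$ and every $f_e$ tends to $1$. Then any $\lambda$ with ratio $\theta$ witnesses $Q\succeq Q'$. Both cases contradict the hypothesis. ∎

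**Lemma 5.** *For each informative $Q'$ there is one algorithm, running in time $\mathrm{poly}(n,1/\varepsilon)$, that learns from $Q'$, under all $p_\pm$, every gate concept whose parameters satisfy the following: $r\ge r'$, the triple $(Q,Q',\gamma)$ satisfies the conclusion of Lemma 4, and $m\ge10^4\,2^r/\gamma^2$.*

*Proof.* Each example contains a circuit with at least $m$ inputs, so $1/\gamma\le m\le n$. Put $\tau=\varepsilon/(100(r'n)^2)$. Each of the constantly many estimation stages below is run with failure probability at most $0.01$.

*Frequent points.* The number $g(\{x\})$ has sign $c(x)$, and its magnitude is the mass of $x$ in its own class. A polynomial-size sample contains every point of mass at least $\tau$, and it contains a positive example, which carries the true tag $P$.

Using Proposition 1, find a subset $A$ of the sample that includes all points of mass at least $\tau$ and only points of mass at least $\tau/4$. If $A$ is nonempty, fix $x_0\in A$ and estimate $g(\{x\})g(\{x_0\})^{d-1}$ to within $(\tau/4)^d/2$ for every $x\in A$. This determines $c$ on $A$ up to one common sign.

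Carry out the remaining steps for both signs and for every tag seen. We analyze the correct choice.

*Rare points.* Let $Z$ be the set of points outside $A$ with tag $P$. We know all labels outside $Z$, since points with other tags are negative. Put $\lambda_\pm=p_\pm(Z)$. Form two candidates that use the known labels and are constant on $Z$. If $\min(\lambda_+,\lambda_-)\le\varepsilon/2$, one of them has $g\ge1-\varepsilon/2$.

Suppose instead that both masses exceed $\varepsilon/2$. In each fresh block, star the points in $Z$ and show the labels of the others. This generates exactly the patterns of Sec. 3.2. The pattern $e$ of Lemma 4 has probability at least $(\varepsilon/2)^{r'}/n$, so polynomially many blocks contain $m$ occurrences of it.

The starred tuples of the first $m$ occurrences are independent with label law $Q'_{\lambda,e}$. Given the labels, their points come from $p_\pm(\cdot\mid Z)$, whose atoms are at most $2\tau/\varepsilon$. So all these points are distinct with probability at least $0.99$.

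The expected total variation error of their empirical label law is at most $\frac12\sqrt{2^r/m}\le\gamma/200$. With probability at least $0.99$, the error is less than $\gamma$, and the tuples open the gate. Hard-wiring them into $P$ and checking the tag gives a circuit equal to $c$.

The algorithm forms this candidate for every pattern that occurs $m$ times, and selects among all candidates using Proposition 1. ∎

We now complete the proof. Assume statement 2. If $\mathcal H$ is empty, a trivial class suffices. Otherwise, since there are countably many schemes, enumerate $\mathcal E$ and choose a sequence $Q^{(1)},Q^{(2)},\dots$ in $\mathcal H$ in which every member occurs infinitely often.

At stage $j$, use Lemma 4 to choose $r_j$ and a rational $\gamma_j\in(0,1)$ that work for $Q^{(j)}$ together with each of the first $j$ members of $\mathcal E$, or all of them if there are fewer. Consider the gate concepts for $(Q^{(j)},r_j,\gamma_j)$. By Theorem 3, we can take the security parameter so large that both of the following hold:

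- the input length $n_j$ exceeds all earlier ones;
- no learner of circuit size at most $n_j^{\,j}$ achieves $|g(h)|\ge1/2$ from $Q^{(j)}$ with probability $1/3$, on average over the hard instances.

Let $\mathcal C_{n_j}$ consist of these concepts, and let $\mathcal C_n$ be empty at all other lengths. Each concept compares a tag and evaluates one PRF, so its circuit size is bounded by a fixed polynomial in $n$.

A polynomial-time learner from $Q\in\mathcal H$ fails at every sufficiently late stage with $Q^{(j)}=Q$. For the $i$-th member of $\mathcal E$, the algorithm of Lemma 5 succeeds at all stages $j\ge i$, with one polynomial time bound. The earlier stages contain finitely many concepts, which we add to its list of candidates. This proves statement 1. ∎

### A.5 Proof of Theorem 4

Let the positive set be $V=\ker\varphi$, where $\varphi$ is a nonzero linear form.

*Learning from D.* We use linearization, as in Arora and Ge (2011). Regard vectors as linear polynomials, and let $xx'$ be their product in the space of quadratic forms, which has dimension $t=\binom{\kappa+2}2$. Evaluation at the coefficient vector of $\varphi$ is a linear map that sends $xx'$ to $\varphi(x)\varphi(x')$. It vanishes on the span $W$ of the products of $N$ dissimilar pairs.

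By exchangeability, the product of a fresh dissimilar pair lies outside $W$ with probability at most $t/(N+1)$. Let $x_0$ be the negative member of one further pair, and predict $+1$ exactly when $xx_0\in W$. No negative point is accepted, and the expected error on positives is at most $t/(N+1)$. Take $N=O(t/\varepsilon)$, try both members of the pair as $x_0$, and select using Proposition 1.

*Hardness from SU.* Take LPN noise with $(1-\eta)^2=\alpha$, and let $\varphi(a,b)=b-\langle a,w\rangle$. Let $p_+$ and $p_-$ be uniform on $V$ and its complement. Given its noise value, an LPN sample is uniform on the corresponding coset of $V$.

Apply a uniformly random invertible $2\times2$ matrix to a pair of samples. With probability $\alpha+O(1/|\mathbb F|)$, both noise values are zero and the result is uniform on $V^2$. Otherwise, the new noise vector is uniform on $\mathbb F^2\setminus\{0\}$, and the points are uniform on the corresponding cosets. The result is therefore within $O(1/|\mathbb F|)$ of a similar pair.

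Since $1-\eta=\pi_+/\sqrt{\pi_{\rm S}}\ge\pi_+$, mixing LPN samples with uniform vectors gives unlabeled points to the same accuracy. A classifier with $|g(h)|\ge1/2$ accepts fresh LPN samples and uniform vectors with probabilities that differ by at least $(1-\eta)/2-o(1)$. If the given samples are uniform, the difference is zero. Estimating it breaks the assumption. ∎
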